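# CAN THREE RESPONSE LAWS SIMPLIFY THE COST BOUND FOR LOCAL VALIDATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the minimax cost of validating a composition of text updates require an information-theoretic analysis of stopped experiments? Anonymous (2026) proves that this cost is $\Theta(\min\{(\sum_j |w_j|\sqrt{c_j})^2,c_F\}\epsilon^{-2}\log(1/\delta))$, where the $w_j$ are extrapolation weights and $c_j,c_F$ are local and full query prices. We give a shorter, elementary proof of the whole theorem. For the lower bound, we compare laws with gains $-\epsilon$, $\epsilon$ and $3\epsilon$. A difference of squares gives one inequality for every finite transcript, and the Cauchy–Schwarz and Jensen inequalities finish the proof. Adaptive mixtures, task reuse and random stopping are covered without relative entropy, martingales or truncation. For the upper bound, fixed sample counts and one use of Hoeffding's inequality replace importance sampling and median-of-means. The same arguments give a deterministic spending cap and a high-probability lower bound on cost.

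## 1 INTRODUCTION

A system has received $k$ text updates, and an evaluator must decide whether they help when applied together. She can run the complete composition at one price, or run small subsets of the updates at other prices and extrapolate. She can also switch between these options, return to earlier tasks, and stop when the evidence looks sufficient. Can this freedom beat the better of the two plain strategies?

The main theorem of Anonymous (2026, Theorem 2), which we call the *source*, says that it saves at most a constant factor in the worst case. We reprove that theorem in the same model and parameter range, with universal constants. The proof assumes no result of the source.

**Why fixed counts suffice.** The source draws subset sizes at random, reweights the observations and takes a median of group means. We fix the number of queries of each size in advance. Rounding these numbers up is cheap because the extrapolation weights are nonzero integers.

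**How a third law handles stopping.** The source tracks the relative entropy between gains $\epsilon$ and $-\epsilon$ along a run and then passes to the stopping time. We add a law with gain $3\epsilon$. The probability of a completed run under the middle law, discounted exponentially by its cost, is at most the geometric mean of its probabilities under the outer laws. This holds for each run, whatever its length, so it can simply be summed.

**Related work.** The model, the weights, the signed interpolating polynomial and its realization by independent bits are due to the source, whose proof is the only earlier one we know. The sample proportions are those of classical optimal allocation (Neyman, 1934; Elfving, 1952). The entropy method descends from Wald (1945). It is packaged in Lemma 1 of Kaufmann et al. (2016) and extended by Degenne & Serré (2026); citing such a lemma moves the stopping argument into its proof. Direct changes of measure instead require concentration of the likelihood ratio (Mannor & Tsitsiklis, 2004; Garivier & Kaufmann, 2021).

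Bounding the sample size at a parameter between two others goes back to Hoeffding (1953; 1960). There the outer parameters carry the error constraints, whereas our third law serves only as a probability measure. Hellinger methods for adaptive coin queries appear in Lee & Valiant (2021) and in Ben-David & Blais (2020), who also charge a query its squared bias. Our Cauchy–Schwarz step is a form of the familiar second-moment change of measure. Our contribution is the cost-discounted three-law comparison in Lemma 3 and the short proof that it permits.

## 2 A FIXED COMPOSITION AND ITS PRICED QUERIES

Fix integers $1\le r<k$. Each task carries a bit $C_S$ for every $S\subseteq[k]$, recording success when the updates in $S$ are applied. Tasks are independent and identically distributed, and $B=C_\varnothing$ is the *parent* bit. Put

$$D_S=C_S-B,\qquad g(S)=\mathbb E D_S,\qquad \mu=g([k]).$$

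A response law is *admissible* if, for some real coefficients $\theta_A$,

$$g(S)=\sum_{\varnothing\ne A\subseteq S,\ |A|\le r}\theta_A\qquad\text{for all }S\subseteq[k]. \tag{1}$$

**Access.** A query reveals $C_S$ on a new or previously used task. A *local* query has $|S|=j\in\{1,\dots,r\}$ and price $c(S)=c_j>0$. A *full* query has $S=[k]$ and price $c(S)=c_F>0$. A repeated query is charged again and returns the same bit. Parent bits and uninformative task identifiers are free. A strategy chooses queries adaptively, may use private randomness, and almost surely stops and returns a sign. Let $K$ be its total cost.

**The minimax cost.** A strategy is *correct* if it returns the sign of $\mu$ with probability at least $1-\delta$ under every admissible law with $|\mu|\ge\epsilon$. Let $K^*$ be the infimum, over correct strategies, of the supremum of $\mathbb EK$ over those same laws. Logarithms are natural.

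**Transcripts.** Number the tasks in the order drawn. The *transcript* $\tau$ of a completed run lists its queries (task number and subset), their answers and the returned sign. There are countably many transcripts, and each determines its cost $K(\tau)$.

## 3 ONE INTERPOLATION BASIS SERVES BOTH BOUNDS

For $1\le j\le r$, define

$$L_j(t)=\prod_{\substack{0\le a\le r\\ a\ne j}}\frac{t-a}{j-a},\qquad w_j=L_j(k)=(-1)^{r-j}\binom kj\binom{k-j-1}{r-j}. \tag{2}$$

The two binomial coefficients come from the factors with $a<j$ and $a>j$. In particular, $|w_j|\ge1$. Let $m_j$ be the average of $g$ over subsets of size $j$.

**Proposition 1** (Interpolation)**.**

1. *Every admissible law satisfies $\mu=\sum_{j=1}^r w_jm_j$.*
2. *Each function $S\mapsto L_j(|S|)$ has the form (1), and $|L_j(|S|)|\le|w_j|$ for all $S\subseteq[k]$.*

These facts are also used in the source. Appendix A.1 proves them.

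## 4 WHY IS THE BETTER PURE STRATEGY OPTIMAL IN ORDER?

Write

$$A_c=\sum_{j=1}^r|w_j|\sqrt{c_j},\qquad G=\min\{A_c^2,c_F\}.$$

**Theorem 2** (Minimax validation cost)**.** *For $0<\epsilon\le1/8$ and $0<\delta\le1/4$,*

$$\frac1{130}\,G\epsilon^{-2}\log(1/\delta)\ \le\ K^*\ \le\ 3\,G\epsilon^{-2}\log(1/\delta). \tag{3}$$

*A correct strategy using only local queries or only full queries meets the upper bound on every run.*

**A fixed schedule attains the upper bound.** We use the inequality of Hoeffding (1963, Theorem 2): if $X$ is a finite sum of independent variables $X_i\in[-b_i,b_i]$, then each of the events $X-\mathbb EX\ge\epsilon$ and $X-\mathbb EX\le-\epsilon$ has probability at most $\exp(-\epsilon^2/(2\sum_i b_i^2))$.

Set

$$N=2\epsilon^{-2}\log(1/\delta),\qquad n_j=\big\lceil NA_c|w_j|/\sqrt{c_j}\big\rceil .$$

For each $j$, query $n_j$ independent uniform $j$-subsets, each on a new task, and let $\widehat m_j$ be the average of the observed $D_S$. Return the sign of $X=\sum_jw_j\widehat m_j$, breaking ties arbitrarily.

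Proposition 1 gives $\mathbb EX=\mu$. Each size-$j$ observation contributes at most $|w_j|/n_j$ in absolute value, so $\sum_i b_i^2=\sum_jw_j^2/n_j\le1/N$. When $|\mu|\ge\epsilon$, the error probability is therefore at most $e^{-N\epsilon^2/2}=\delta$. Since $|w_j|\ge1$, the cost is

$$\sum_jn_jc_j\le NA_c^2+\sum_jc_j\le(N+1)A_c^2 .$$

Averaging $\lceil N\rceil$ full differences on new tasks gives the same error bound at cost at most $(N+1)c_F$. The cheaper schedule costs at most $(N+1)G\le3G\epsilon^{-2}\log(1/\delta)$.

**Three laws give the lower bound.** Put $\lambda=26\epsilon^2/G$.

**Lemma 3** (Three-law comparison)**.** *There are admissible laws $\mathbb P_{-1},\mathbb P_1,\mathbb P_3$, with $\mu=s\epsilon$ under $\mathbb P_s$, such that for every strategy and every transcript $\tau$,*

$$e^{-\lambda K(\tau)}\,\mathbb P_1(\tau)\le\sqrt{\mathbb P_{-1}(\tau)\,\mathbb P_3(\tau)}. \tag{4}$$

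Appendix A.2 proves this by checking it for one bit and multiplying.

Take any correct strategy. The transcripts that return $-$ have total $\mathbb P_1$-probability at most $\delta$. Sum (4) over those that return $+$ and apply Cauchy–Schwarz:

$$\mathbb E_1e^{-\lambda K}\le\delta+\sqrt{\mathbb P_{-1}(\text{return }+)\,\mathbb P_3(\text{return }+)}\le\delta+\sqrt\delta. \tag{5}$$

For $\delta\le1/4$ we have $\delta+\sqrt\delta\le\frac32\sqrt\delta\le\delta^{1/5}$, because $(3/2)^5<8\le\delta^{-3/2}$. Jensen's inequality now gives $e^{-\lambda\mathbb E_1K}\le\delta^{1/5}$. Hence $\mathbb E_1K\ge\log(1/\delta)/(5\lambda)$, which is the lower bound in (3). □

**Why the third gain is $3\epsilon$.** The comparison controls cost under the middle of three equally spaced laws. The symmetric choice $-\epsilon,0,\epsilon$ would control it at $\mu=0$, which is excluded from the supremum defining $K^*$. Reflecting $-\epsilon$ through $\epsilon$ puts the middle law inside the promised class.

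**What else the argument gives.** Markov's inequality and (5) show that every correct strategy satisfies

$$\mathbb P_1\Big(K\le\tfrac1{104}\,G\epsilon^{-2}\log(1/\delta)\Big)\le\tfrac32\,\delta^{1/4}.$$

For small $\delta$, nearly all runs under $\mathbb P_1$ therefore pay the minimax order. If full queries are forbidden, the proof applies with $G=A_c^2$. Since (5) uses correctness only at $\mu=\pm\epsilon$, setting $c_j=1$ also recovers the source's restricted-query Theorem 6.

## 5 DISCUSSION AND CONCLUSION

Table 1 lists the steps that the new proof removes. Adaptivity, reuse and stopping all enter through a single observation, equation (8): the probability of a transcript is a factor common to the three laws times a product over the bits revealed.

Table 1: Ingredients of the two proofs. Both use Lagrange interpolation and the same hard polynomial.

| Step | Source, Appendix C | This proof |
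|---|---|---|
| Estimator | Random sizes, importance weights, median of group means | Weighted sum of fixed-size averages |
| Error bound | Second moment, Chebyshev, then Hoeffding | Hoeffding |
| One query | Bernoulli relative-entropy estimate | Difference of squares |
| Adaptivity and reuse | Conditional laws and the entropy chain rule | Product formula (8) |
| Random stopping | Finite prefixes, convergence of entropy along σ-fields, monotone convergence | No separate step |
| Conclusion | Data processing and a binary relative-entropy estimate | Cauchy–Schwarz and Jensen |

**Limitations.** We have not optimized the constants, and the source's explicit lower-bound constant is better than ours. Its exact linear-design identity, taskwise-additive bound and finite-pool audit are separate results that we do not reprove.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

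## A THE TWO REMAINING ARGUMENTS

### A.1 Interpolation

*Proof of Proposition 1.* A uniform $t$-subset of $[k]$ contains a given set $A$ with probability $\binom t{|A|}/\binom k{|A|}$. By (1), $m_t$ is therefore a polynomial in $t$ of degree at most $r$ that vanishes at $0$. Lagrange interpolation at $0,\dots,r$ gives $\mu=m_k=\sum_{j=1}^r L_j(k)m_j$.

The polynomial $L_j$ has degree $r$ and vanishes at $0$, so it is a linear combination of $\binom t1,\dots,\binom tr$. Since $\binom{|S|}a$ counts the $a$-subsets of $S$, the function $L_j(|S|)$ has the form (1). At $t=0,\dots,r$ we have $|L_j(t)|\le1\le|w_j|$. On $[r,k]$ every factor $|t-a|$ in (2) increases, so $|L_j(t)|\le|L_j(k)|=|w_j|$. □

### A.2 The three-law comparison

*Proof of Lemma 3.*

**The laws.** Take the source's signed interpolant

$$h(S)=\frac{\epsilon}{A_c}\sum_{j=1}^r\operatorname{sign}(w_j)\sqrt{c_j}\,L_j(|S|).$$

By Proposition 1, $h$ has the form (1) and $|h(S)|\le\epsilon$ for all $S$. Also $h([k])=\epsilon$, and $|h(S)|=\epsilon\sqrt{c_j}/A_c$ when $|S|=j\in\{1,\dots,r\}$. Thus every permitted query satisfies

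$$h(S)^2\le\epsilon^2c(S)/G. \tag{6}$$

For $s\in\{-1,1,3\}$, let all bits on all tasks be independent under $\mathbb P_s$, with

$$\mathbb P_s(C_S=1)=\tfrac12+s\,h(S)\in[\tfrac18,\tfrac78].$$

The parent is fair because $h(\varnothing)=0$. Hence $g=sh$, so $\mathbb P_s$ is admissible and has $\mu=s\epsilon$.

**One bit.** A specified answer to a query $S$ has probability $p_s=\frac12+su$ under $\mathbb P_s$, where $u=h(S)$ for answer $1$ and $u=-h(S)$ for answer $0$. Since $|u|\le1/8$,

$$p_{-1}p_3=(p_1-2u)(p_1+2u)=p_1^2-4u^2\ge\tfrac9{64}-\tfrac4{64}=\tfrac5{64}.$$

Together with (6), this gives

$$\frac{p_1^2}{p_{-1}p_3}=1+\frac{4u^2}{p_{-1}p_3}\le1+52u^2\le e^{2\lambda c(S)}. \tag{7}$$

**One transcript.** We may assume that $\tau$ gives equal answers to repeated queries, since otherwise both sides of (4) vanish. Let $R$ collect the private randomness, all task identifiers and all parent bits. It has the same distribution under the three laws and is independent of the remaining bits. The run produces $\tau$ exactly when both of the following hold:

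- The strategy, run with $R$ and fed the answers listed in $\tau$, makes the listed queries and stops with the listed sign.
- The bits named in $\tau$ have the listed values.

The first event depends only on $R$. It is therefore independent of the second, and its probability $\pi(\tau)$ does not depend on $s$. Consequently,

$$\mathbb P_s(\tau)=\pi(\tau)\prod_e p_s(e), \tag{8}$$

where $e$ ranges over the distinct task–subset pairs queried in $\tau$, and $p_s(e)$ is the probability of the listed answer. The prices of these pairs sum to at most $K(\tau)$. Multiplying (7) over them gives $\mathbb P_1(\tau)^2\le e^{2\lambda K(\tau)}\,\mathbb P_{-1}(\tau)\,\mathbb P_3(\tau)$, which is (4). □
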